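# A FINITE ALGORITHM WITH FEW CONES FOR MINIMIZING A CONCAVE FUNCTION UNDER LINEAR CONSTRAINTS AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Conical methods for the global minimization of a concave function go back to Tuy [17] and to Thoai and Tuy [16]. Ban [1] proved that such a method becomes finite, even on an unbounded polyhedron, if the cones are bisected at points of the constraint hyperplanes. Other finite schemes for polytopes were given by Hamami and Jacobsen [10] and by Nast [14], who also bounded the number of iterations. Locatelli [11] proved finiteness of the $\omega$-subdivision rule for every positive tolerance.

It remains to ask how many cones an exact method needs. Let the feasible set be given by $m$ equations in nonnegative variables, and let $d$ be the dimension of the affine space in which these equations place it. The argument of [1] bounds the number of cones by $2^{O(md)}$. The best general bounds known to me come from the pulling triangulation [5], [7]. They are $(m+1)^d$ and, for $m\ge d$, also $2^{O(d)}d^{d/2}(m+1)^{\lfloor d/2\rfloor}$. On the cube, where $m=d$, both constructions give $d!$ simplices. The smallest triangulations of the cube known to me, due to Orden and Santos [15], have $O(0.816^d\,d!)$ simplices, while the lower bounds are of order $2^{O(d)}d^{d/2}$ (see [2], [9]).

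In this paper we add one operation to those of [1] and obtain, for $m\ge1$ and $d\ge2$, an exact algorithm which generates at most
$$C^d(m+1)^{\lfloor d/2\rfloor}$$
cones, where $C$ is an absolute constant. The feasible set may be unbounded or degenerate. Up to the factor $C^d$, this is the square root of $(m+1)^d$. Among methods which bound a cone as in [1], it is the best possible, apart from the value of $C$, whenever $m=O(d)$. For every fixed $d$, the exponent of $m$ is also the best possible.

Our cones may overlap. In the case of the cube, however, the method gives a true triangulation with at most $\pi^d\sqrt{d!/(d+1)}$ simplices, which is optimal up to a factor $2^{O(d)}$. The comparison throughout is with conical methods: we do not claim to be faster than complete vertex enumeration.

Section 2 outlines the method. The new operation is constructed in Section 3, and the number of cones it produces is estimated in Section 4. Section 5 contains the algorithm, the main theorem and the lower bounds. Applications are given in Section 6.

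## 2. OUTLINE OF THE METHOD

As in [1], we consider the problem
$$\text{Minimize } f(x)\ \text{ subject to }\ x\in D=\{x\in R^n: Ax=0,\ x\ge0,\ x_n=1\}. \tag{1}$$
Here $f:R^n\to R$ is concave, $A$ is an $m\times n$ matrix whose first $m$ columns are independent, and a feasible point $x^0$ is known. We put $d=n-m-1$ and assume $m\ge1$, $d\ge2$. For $0\le r\le m$ let
$$K_r=\{x: Ax=0,\ x_j\ge0 \text{ for } j\le r \text{ and for } j>m\}.$$
The set $K_0$ is generated by $d+1$ vectors, and $D$ is the section $x_n=1$ of $K_m$.

By a *cone* we shall mean the set $M$ of nonnegative combinations of at most $d+1$ vectors of $K_0$. These vectors are the columns of the *matrix* of $M$. The *bound* of $M$ is
$$\mu(M)=\inf\{f(x):x\in M,\ x_n=1\}.$$
It equals $+\infty$ if every column has $x_n=0$. Otherwise, by Lemma 6 of [1] and its Corollary, either $f$ is unbounded below on a ray of this section directed along a column with $x_n=0$, or $\mu(M)$ is the least value of $f(x/x_n)$ over the columns with $x_n>0$. As in [1], we suppose that $f$ can be evaluated and tested for boundedness on a ray.

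A cone with a nonnegative matrix is thus settled as soon as its bound is known. We therefore try to write $K_m$ as a union of few cones. To each feasible basis we attach a $d$-cube. We triangulate these cubes by means of random heights, and colour the vertices of the triangulation by feasible bases. A simplex with $d+1$ different colours determines a cone. A parity argument shows that these cones cover $K_m$, and an integral formula bounds their expected number.

Arithmetic operations are counted on real numbers. Taking a logarithm or drawing a random number counts as one operation.

## 3. OPERATIONS ON CONES

### I. DELETION, REDUCTION AND SPLITTING

These operations are taken from Lemmas 2–4 of [1]. A cone may be *deleted* if its matrix has a row with all entries negative.

Let $s$ be the first row containing a negative entry. For columns $x^i,x^j$ with $x^i_s>0>x^j_s$, put
$$x^{ij}=x^i_s\,x^j-x^j_s\,x^i. \tag{2}$$
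If row $s$ has no positive entry, the cone is *reduced* by dropping the columns that are negative in this row. If it has one positive entry $x^i_s$, the cone is reduced by replacing each such column $x^j$ with $x^{ij}$. Otherwise we choose a pair $i,j$ and *split* the cone in two, replacing either $x^i$ or $x^j$ with $x^{ij}$. None of these operations loses a feasible point.

### II. COVERING

We describe this operation for $K_m$. It applies equally to $K_r$ for $r\ge1$, since the elimination of $x_{r+1},\dots,x_m$ leaves a system of the same form with $r$ equations and the same $d$.

Let
$$P_\varepsilon=\Big\{x: Ax=0,\ \sum_jx_j=1,\ x_j\ge-\varepsilon^j\ \ (j=1,\dots,n)\Big\}.$$
The polytope $P_0$ generates $K_m$. For all small $\varepsilon>0$, $P_\varepsilon$ is a simple $d$-polytope, with exactly $d$ inequalities tight at each vertex, and its combinatorial type does not depend on $\varepsilon$. Each vertex $v_S(\varepsilon)$ is determined by its *feasible basis* $S$, the set of the $m+1$ indices of the inequalities that are not tight. It tends to a vertex $v_S$ of $P_0$ as $\varepsilon\to0$. Let $N$ be the number of feasible bases.

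Call $U\subset\{1,\dots,n\}$ *admissible* if it contains a feasible basis. The admissible sets correspond bijectively to the nonempty faces
$$F_U=\{x\in P_\varepsilon: x_j=-\varepsilon^j \text{ for } j\notin U\},\qquad \dim F_U=|U|-m-1.$$
For admissible sets $T\subset U$ define the *cell*
$$[T,U]=\{u\in[0,1]^n: u_j=1 \text{ for } j\in T,\ u_j=0\text{ for } j\notin U\}.$$
The cells are the faces of the $N$ cubes $[S,\{1,\dots,n\}]$, so there are at most $3^dN$ of them. They form a complex $X$, a copy of the standard cubical subdivision of a simple polytope (see [3]). We identify the vertices of $X$ with the admissible sets.

Fix a linear function for which the reduced cost of every nonbasic variable is nonzero at every feasible basis. A lexicographic choice will do. Let $R_S$ be the set of indices with negative reduced cost at $S$, and put
$$W_S=[S,\{1,\dots,n\}\setminus R_S].$$

**LEMMA 1.** *The cells $W_S$ are pairwise disjoint and contain all the vertices of $X$. If $W_S$ meets $Q=[T,U]$, then $S\subset U$, and $W_S\cap Q$ is a face of $Q$ on which at most*
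$$\nu=\min(m+1,d)$$
*of the free coordinates of $Q$ are fixed at $1$.*

*Proof.* The linear function has exactly one minimizing vertex on $F_U$. By the optimality criterion of the simplex method, this vertex is $v_S(\varepsilon)$ if and only if $S\subset U$ and $R_S\cap U=\emptyset$. Hence each vertex of $X$ lies in exactly one $W_S$. Two faces of $[0,1]^n$ which meet do so in a common face, and therefore share a vertex. This gives disjointness.

If $W_S$ meets $[T,U]$, no index of $S$ can lie outside $U$. The free coordinates fixed at $1$ on the intersection are those of $S\setminus T$. ∎

Put $\Lambda=\{0,\frac1{2d},\frac2{2d},\dots,1\}$ and $H(\xi)=-\xi\log\xi-(1-\xi)\log(1-\xi)$, with $H(0)=H(1)=0$. Choose a real number $G_S$ for each feasible basis. Give every point $u\in W_S\cap\Lambda^n$ the *colour* $S$ and the *height*
$$h(u)=G_S+\sum_jH(u_j).$$

In each cell, lift the coloured points to their heights and project the upper faces of their convex hull. This subdivides the cell into polytopes, which we call *pieces*. The subdivisions agree on common faces. Pulling their vertices in lexicographic order refines them to a triangulation of $X$ with coloured vertices (see [7]).

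A simplex of this triangulation is *full* if its vertices have distinct colours. A *node* of a $k$-dimensional cell $Q$ is a $k$-simplex in $Q$ having at least $k$ colours. We join two nodes $\sigma,\sigma'$ in either of the following cases:

1) they are nodes of the same cell and have a full facet in common;

2) $\sigma$ is a node of $Q$, and $\sigma'$ is a full facet of $\sigma$ lying in a facet of $Q$.

Let $\mathcal N$ be the set of nodes connected in this graph to a vertex of $X$, the vertices themselves included. The *covering operation* produces, for every full $d$-simplex in $\mathcal N$, with colours $S_0,\dots,S_d$, the cone generated by $v_{S_0},\dots,v_{S_d}$.

The justification uses the door-to-door argument familiar from Sperner's lemma. The idea that full simplices yield a cover comes from De Loera, Peterson and Su [6]; see also [2]. We use formal sums modulo 2 of sets of colours. The boundary $\partial$ of a set is the sum of its subsets with one element fewer. Let $\gamma(Q)$ be the sum of the colour sets of the full nodes of $Q$ which belong to $\mathcal N$.

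**LEMMA 2.** *If $\dim Q\ge1$, then $\partial\gamma(Q)=\sum\gamma(Q')$, the sum being over the facets $Q'$ of $Q$.*

*Proof.* Add up the colour sets of the full facets of all nodes of $Q$ in $\mathcal N$. A full node contributes the boundary of its colour set. Any other node has exactly two full facets, with the same colours, and contributes zero. The total is thus $\partial\gamma(Q)$.

On the other hand, a full facet not contained in the boundary of $Q$ belongs to two nodes of $Q$. These are joined, so it is counted twice or not at all. A full facet in the boundary belongs to one node of $Q$, to which it is joined. It is therefore counted exactly when it lies in $\mathcal N$. ∎

**LEMMA 3.** *For every choice of the numbers $G_S$, the union of the cones produced is $K_m$.*

*Proof.* All these cones lie in $K_m$. For the converse, fix a small $\varepsilon>0$ and identify the colour $S$ with the point $v_S(\varepsilon)$. For admissible $U$ put
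$$\Gamma_U=\sum_{S\subset U}\gamma([S,U]),$$
where $S$ runs over feasible bases. By Lemma 1, all points occurring in $\Gamma_U$ lie in $F_U$.

The facets of $[S,U]$ are $[S\cup\{j\},U]$ and $[S,U\setminus\{j\}]$, for $j\in U\setminus S$. As $S$ varies, each facet of the first kind occurs twice, because the edge $F_{S\cup\{j\}}$ has two vertices. Hence, when $\dim F_U\ge1$, Lemma 2 gives
$$\partial\Gamma_U=\sum_{F_{U'}\text{ a facet of }F_U}\Gamma_{U'}. \tag{3}$$

We show by induction on $k=\dim F_U$ that almost every point of $F_U$ lies in the convex hulls of an odd number of terms of $\Gamma_U$. For $k=0$ this is clear. For $k\ge1$, take a point $x\in F_U$ and a ray from $x$ in the affine hull of $F_U$, both in general position.

Given $k+1$ vertices of $F_U$, the number of their $k$-element subsets whose hull meets the ray is odd if and only if $x$ lies in the hull of all of them. This is clear for affinely independent points, and a small displacement reduces the general case to that one. The parity at $x$ is therefore the parity of the number of terms of (3) met by the ray. The ray meets the boundary of $F_U$ in a single point, which is in general position in one facet. By induction this number is odd.

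Taking $U=\{1,\dots,n\}$ and passing to the closure, we see that the hulls of the colour sets of the full $d$-simplices in $\mathcal N$ cover $P_\varepsilon$, and hence $P_0$. This finite list of colour sets does not depend on $\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

## 4. ESTIMATION OF THE NUMBER OF CONES

We now take the $G_S$ to be independent, with the Gumbel distribution
$$\Pr(G_S\le g)=\exp(-e^{-g}).$$

Fix a cell $Q$ and identify it with $[0,1]^k$. Each colour $b$ occurring in $Q$ occupies a face of $Q$. Let $I_b$ and $O_b$ be the sets of coordinates fixed on this face at $1$ and at $0$, respectively. For $\theta\in R^k$ put
$$a_i=\frac{e^{\theta_i}}{1+e^{\theta_i}},\qquad p_b(\theta)=\prod_{i\in I_b}a_i\prod_{i\in O_b}(1-a_i),\qquad y_i=\sum_{b:\,i\in I_b}p_b,\qquad z_i=\sum_{b:\,i\in O_b}p_b.$$

By Lemma 1, $p(\theta)$ is the distribution of the colour of a random vertex $u$ of $Q$ whose coordinates are independent with means $a_i$. The event that coordinate $i$ is fixed on the coloured face containing $u$ is unaffected by changing $u_i$. If $q_i$ is the probability of this event, it follows that
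$$y_i=a_iq_i,\qquad z_i=(1-a_i)q_i,\qquad \sum_iy_i\le\nu, \tag{4}$$
the last inequality because $|I_b|\le\nu$.

The integral in the next lemma is the Fisher volume of the family $p(\theta)$. We estimate it by sequential prediction, a connection familiar from universal coding [4].

**LEMMA 4.** *Let $0\le l\le k$, and fix $\theta_{l+1},\dots,\theta_k$. For every integer $t\ge1$,*
$$\int_{R^l}\prod_{i\le l}\sqrt{y_i(1-a_i)}\;d\theta_1\cdots d\theta_l\le(4e)^l\,e^{4t\nu}\,t^{-l/2}.$$

*Proof.* We may assume $q_i>0$ for all $i\le l$, since otherwise the integrand vanishes identically. We shall bound the integrand by a multiple of a probability density $\rho$ on $R^l$.

To define $\rho$, draw $t$ colours in succession. After $r$ draws, let $Y_i$ and $Z_i$ count the draws $b$ with $i\in I_b$ and with $i\in O_b$. For $0\le r<t$, draw the next colour from $p(\theta')$, where $\theta'_i=\theta_i$ for $i>l$ and
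$$e^{\theta'_i}=\omega_i=\frac{Y_i+\alpha}{Z_i+1},\qquad \alpha=\frac{r+1}t\qquad(i\le l).$$
After the last draw put $\bar\omega_i=(Y_i+1)/(Z_i+1)$. Then choose $\theta_1,\dots,\theta_l$ independently, with densities $\frac14\exp(-\frac12|\theta_i-\log\bar\omega_i|)$. Let $\rho$ be the resulting marginal density.

Now fix $\theta$, and let $E$ denote expectation when the $t$ colours are instead drawn independently from $p(\theta)$. Jensen's inequality and the product form of $p_b$ give
$$\log\rho(\theta)\ge-\sum_{i\le l}\Big(\sum_{r<t}E\,L_{ir}+\log4+\tfrac12E\,|\theta_i-\log\bar\omega_i|\Big), \tag{5}$$
where, with $\omega_i$ taken after $r$ draws,
$$L_{ir}=y_i\log\big(a_i(1+1/\omega_i)\big)+z_i\log\big((1-a_i)(1+\omega_i)\big).$$

Drop the index $i$. After $r$ draws, $(Y,Z,r-Y-Z)$ is multinomial with probabilities $y,z,1-y-z$. Shifting the summation indices in the multinomial formula shows that
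$$E\frac Y{Z+1}\le\frac yz,\qquad E\frac Z{Y+1}\le\frac zy,\qquad E\frac1{Z+1}\le\frac1{(r+1)z}. \tag{6}$$
The second term of $L_{ir}$ is at most $z\omega$, whose expectation is at most $y+1/t$. For the first term, $\alpha\le1$ gives
$$E\,a\Big(1+\frac1\omega\Big)\le\frac a\alpha\,E\,\frac{Y+Z+2}{Y+1}\le\frac a\alpha\Big(2+\frac zy\Big)=\frac{1+a}\alpha\le\frac2\alpha .$$
Hence $E\,L_{ir}\le y\log\frac{2t}{r+1}+y+\frac1t$. Since $t^t/t!\le e^t$, we obtain
$$\sum_{r<t}E\,L_{ir}\le3ty+1.$$

Next, $e^\theta=y/z$, so (6) yields $E(\bar\omega e^{-\theta})\le1+1/(ty)$ and $E(e^\theta/\bar\omega)\le1+e^\theta$. As $1+e^\theta=1/(1-a)$, it follows that
$$E\,|\theta-\log\bar\omega|\le\log\Big(2+e^\theta+\frac1{ty}\Big)\le\log\frac{1+2ty}{ty(1-a)}\le2ty-\log\big(ty(1-a)\big).$$

Substituting these estimates in (5) and using (4), we find
$$\rho(\theta)\ge(4e)^{-l}e^{-4t\nu}\,t^{l/2}\prod_{i\le l}\sqrt{y_i(1-a_i)}.$$
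It remains to integrate. ∎

**LEMMA 5.** *The expected number of nodes of any cell is at most $C_1^d\nu^{d/2}$, where $C_1$ is an absolute constant. With probability one, every node lies in a piece containing at most $2d$ of the lifted points.*

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. The function
$$\psi(s)=\max_{\xi\in\Lambda}\big(s\xi+H(\xi)\big)$$
is piecewise linear with $2d$ breakpoints. There are two maximizers at a breakpoint, and elsewhere the only maximizer is $\psi'(s)$. The maximum of $\theta\cdot u+h(u)$ over the points of colour $b$ in $Q$ is $G_b+\varphi_b(\theta)$, where
$$\varphi_b(\theta)=\sum_{i\in I_b}\theta_i+\sum_{i\notin I_b\cup O_b}\psi(\theta_i).$$

Let $B(\theta)$ be the set of colours maximizing $G_b+\varphi_b(\theta)$, and let $J(\theta)$ be the set of indices $i$ for which $\theta_i$ is a breakpoint. With probability one,
$$|B(\theta)|+|J(\theta)|\le k+1\quad\text{for all }\theta.$$
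Indeed, once $B$, $J$ and the breakpoints are prescribed, a tie forces $|B|-1$ differences of the $G_b$ to lie in a piecewise affine image of $R^{k-|J|}$. This has probability zero if $|B|-1>k-|J|$.

Each $k$-dimensional piece is the hull of the maximizers of $\theta\cdot u+h(u)$ for a unique $\theta$. The maximizers of one colour are the vertices of a box with sides along axes in $J$. So the piece has at most $2^{|J|}|B|$ points, and its dimension is at most $|B|+|J|-1$. Thus $|B|+|J|=k+1$.

If the piece contains a node of $Q$, then $|B|\ge k$ and $|J|\le1$. It then has at most $2k$ points and contains at most $4^k$ simplices. There are $1+2dk$ choices of $J$ and of the breakpoint. It therefore suffices to bound the expected number of pieces for one such choice.

Let $l=k-|J|$, and let $\theta_1,\dots,\theta_l$ be the coordinates that remain variable. The breakpoints divide $R^l$ into open boxes on which all the $\varphi_b$ are affine. Fix a box and a set $B=\{b_0,\dots,b_l\}$. Let $\Delta$ be the determinant with rows $(1,\nabla\varphi_{b_j})$, the gradients being taken in these $l$ variables. For a $k$-dimensional piece, $\Delta\ne0$.

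Make the substitution $G_b=\tau-\varphi_b(\theta)$ for $b\in B$, whose Jacobian is $|\Delta|$, and put $\Omega=\sum_be^{\varphi_b}$. The probability that the colours of $B$ tie for the maximum at a point of the box is
$$\int_{\rm box}\int_R|\Delta|\prod_{b\in B}e^{\varphi_b-\tau}\,\exp(-e^{-\tau}\Omega)\,d\tau\,d\theta=l!\int_{\rm box}|\Delta|\prod_{b\in B}w_b\,d\theta,\qquad w_b=\frac{e^{\varphi_b}}\Omega.$$
Summing over boxes and sets $B$, we see that the expected number of pieces in question is at most
$$\frac1{l+1}\int_{R^l}\sum_{b_0,\dots,b_l}w_{b_0}\cdots w_{b_l}\,|\Delta|\;d\theta, \tag{7}$$
where the sum is now over ordered tuples.

We next compare $w$ with $p$. For $a=e^s/(1+e^s)$ we have
$$s\xi+H(\xi)=\log(1+e^s)-\kappa(\xi,a),$$
where $\kappa$ is the relative entropy of two Bernoulli distributions. It satisfies the standard inequalities
$$2(\xi-a)^2\le\kappa(\xi,a)\le\frac{(\xi-a)^2}{a(1-a)}.$$
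Round $a$ to $\Lambda$ in the direction away from $\frac12$. The upper inequality then shows that the least value of $\kappa(\cdot,a)$ on $\Lambda$ is at most $\min\{1/d,\ 4a(1-a)\}$. Consequently $e^{\varphi_b}/\prod_i(1+e^{\theta_i})$ lies between $p_b/e$ and $p_b$. Using also the lower inequality, we obtain, with $\xi_i=\psi'(\theta_i)$,
$$w_b\le e\,p_b,\qquad(\xi_i-a_i)^2\le2a_i(1-a_i).$$

In $\Delta$, subtract $\xi_i$ times the column of ones from the column of the variable $\theta_i$. The entry in row $b$ becomes $1-\xi_i$ if $i\in I_b$, $-\xi_i$ if $i\in O_b$, and $0$ otherwise. By (4), its mean square under $p$ is
$$q_i\big[a_i(1-a_i)+(\xi_i-a_i)^2\big]\le3y_i(1-a_i).$$

For a square matrix with $l+1$ independent, identically distributed rows, the expected square of the determinant is $(l+1)!$ times the determinant of the matrix of second moments. By Hadamard's inequality, the latter determinant is at most the product of the diagonal entries. The Cauchy–Schwarz inequality now bounds (7) by
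$$e^{l+1}3^{l/2}\sqrt{l!}\int_{R^l}\prod_{i\le l}\sqrt{y_i(1-a_i)}\,d\theta .$$
Apply Lemma 4 with $t=\lfloor d/\nu\rfloor$. Then $t\nu\le d$ and $l!\,t^{-l}\le(d/t)^l\le(2\nu)^l$, and the assertion follows. ∎

*Remark 1.* Formula (7) is a piecewise linear analogue of the formulas of Edelman and Kostlan [8] for the number of real zeros of a random system. The square root saved here plays the same part as theirs.

**COROLLARY.** *There is an absolute integer constant $C_0$ such that, for $1\le r\le m$, the covering operation expresses $K_r$ as a union of at most*
$$\Phi(r)=C_0^d(r+1)^{\lfloor d/2\rfloor}$$
*cones when the $G_S$ are suitably chosen. Such a cover can be found by a finite deterministic procedure. It can also be found by a randomized one in an expected number $2^{O(d)}\Phi(r)\,n^{O(1)}$ of arithmetic operations.*

*Proof.* It is enough to treat $r=m$. Put $g=\lfloor d/2\rfloor$. By Lemma 5, the expected number of nodes is at most $(3C_1)^dN\nu^{d/2}$.

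If $m+1\le d$, then $N\le2^n\le4^d$ and $\nu^{d/2}\le\sqrt d\,(m+1)^g$. If $m+1>d$, McMullen's upper bound theorem [13] gives
$$N\le2\binom{m+1+g}{g}\le2\Big(\frac{2e(m+1)}g\Big)^g,$$
whence $N\nu^{d/2}\le2\sqrt d\,(6e(m+1))^g$.

For a suitable $C_0$, there are therefore at most $\Phi(m)$ nodes with probability at least $\frac12$. Lemma 3 gives the first assertion. The triangulation is constant on the regions of a finite hyperplane arrangement in the space of vectors $(G_S)$. So some rational vector is suitable, and trying the rational vectors in turn is a finite procedure.

For the randomized procedure, obtain a basic feasible solution of $P_0$ from $x^0$. Assign the lowest powers of $\varepsilon$ to its basic indices, so that its basis is feasible for $P_\varepsilon$. Enumerate the feasible bases by lexicographic pivoting, and tabulate the vertices of all the $W_S$. This costs $2^dN\,n^{O(1)}$ operations. Then draw $(G_S)$ and explore $\mathcal N$ from the vertices of $X$. If more than $\Phi(m)$ nodes are reached, start again with a new draw. The expected number of trials is at most two.

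A node has $O(n)$ neighbours. Apart from its own facets, each is the simplex lying on a prescribed side of a known full facet in a known cell. Let $u^*$ be the barycentre of that facet, displaced infinitesimally to that side. The piece containing $u^*$ is found by minimizing $\tau-\theta\cdot u^*$ subject to $\tau\ge G_b+\varphi_b(\theta)$ for all colours $b$ of the cell.

With one auxiliary variable for each $\psi(\theta_i)$, this is a linear program with a lexicographic objective, at most $2d+1$ variables and $2^{O(d)}$ constraints. A linear program with $p$ variables and $q$ constraints can be solved in an expected number $O(p^22^pq)$ of operations [12]. By Lemma 5 the piece has at most $2d$ points, so its pulling triangulation also costs $2^{O(d)}$ operations. ∎

## 5. ALGORITHM

The algorithm keeps a collection $\mathcal R$ of cones and a best feasible point $\bar x$. Each new cone $M$ is *examined* as follows. Compute $\mu(M)$. Update $\bar x$ by means of the points $x/x_n$, where $x$ is a nonnegative column with $x_n>0$. If the matrix of $M$ is nonnegative and $\mu(M)=-\infty$, stop: $f$ is unbounded below on a feasible ray.

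*Initialization.* Set $\bar x=x^0$, $r=0$ and $\mathcal R=\{K_0\}$. Examine $K_0$.

*General step.*

a) Delete from $\mathcal R$ every cone with $\mu(M)\ge f(\bar x)$ or with an entirely negative row. If $\mathcal R$ is empty, stop: $\bar x$ is optimal.

b) If fewer than $\Phi(r)$ reductions and splittings have been made with the present value of $r$, choose a cone of $\mathcal R$ with the least bound. Reduce or split it, examine the resulting cones, and return to a).

c) Otherwise, replace $r$ by $\min(2r+1,m)$. Replace $\mathcal R$ by a cover of $K_r$ with at most $\Phi(r)$ cones, examine these cones, and return to a).

**THEOREM 1.** *There is an absolute constant $C$ with the following property. For every problem (1) with $m\ge1$ and $d\ge2$, the Algorithm generates at most*
$$C^d(m+1)^{\lfloor d/2\rfloor}$$
*cones. With deterministic covering, it always terminates, and yields either an optimal solution or a feasible ray on which $f$ is unbounded below. With randomized covering, it does so with probability one, and the expected number of arithmetic operations, evaluations of $f$ and ray tests is at most $C^d(m+1)^{\lfloor d/2\rfloor}n^{O(1)}$.*

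*Proof.* Every feasible point better than $\bar x$ lies in a cone of $\mathcal R$. This holds initially, is preserved by a) and b), and holds after c) because $D\subset K_r$. The conclusions drawn on stopping are therefore correct.

Suppose that a cone with a nonnegative matrix is examined and the Algorithm does not stop. Then $\mu(M)\ge f(\bar x)$, and the cone is deleted in a). Hence the cone chosen in b) always has a negative entry and can be reduced or split. Moreover, once $r=m$, every cone of the cover has a nonnegative matrix, and the Algorithm stops no later than the next execution of a).

For each value of $r$, at most $3\Phi(r)$ cones are generated. The values of $r+1$ are successive powers of two, possibly followed by $m+1$. Since $\lfloor d/2\rfloor\ge1$, the total is at most $9\Phi(m)$. Outside the covering operation, the work per cone is polynomial in $n$ if $\mathcal R$ is kept ordered by bounds. The Corollary gives the last assertion. ∎

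When the algorithm of [1], or ours, stops with an optimal solution, the cones deleted on account of their bounds cover $D$. The next theorem applies to every method with this property, however it forms its cones.

**THEOREM 2.** *For all $m\ge1$ and $d\ge2$ there is a problem (1), with $D$ bounded, for which every family of cones that covers $D$ and satisfies $\mu(M)\ge\min_Df$ has at least*
$$\max\left\{\Big(\frac{\min(m,d)}{60}\Big)^{d/2},\ \ \frac1{d+1}\Big(\frac{2m}d\Big)^{\lfloor d/2\rfloor}\right\}$$
*members.*

*Proof.* Every $d$-polytope with at most $m+d$ facets is affinely equivalent to a set $D$ as in (1). Indeed, add redundant inequalities until there are $m+d$, and use the slacks, suitably ordered, as $x_1,\dots,x_{n-1}$.

Take $f(x)=\min(0,x_1,\dots,x_n)$. Then $\min_Df=0$, and $\mu(M)\ge0$ means that the section $x_n=1$ of $M$ lies in $D$. The family thus covers $D$ by convex hulls of at most $d+1$ points of $D$. We give one polytope for each of the two terms.

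Let $p=\min(m,d)$. Take a product of $p$ simplices of the form $\{u\ge0,\ \sum u_i\le1\}$, with dimensions $k_j\le2d/p$ adding up to $d$. It has $d+p$ facets, diameter at most $\sqrt{2p}$, and volume $\prod1/k_j!\ge(p/2d)^d$. By Hadamard's inequality, a simplex contained in it has volume at most $(2p)^{d/2}/d!$. The number of cones is therefore at least
$$d!\,\Big(\frac p{2d}\Big)^d(2p)^{-d/2}\ge\Big(\frac p{8e^2}\Big)^{d/2}\ge\Big(\frac p{60}\Big)^{d/2}.$$

Now let $g=\lfloor d/2\rfloor$. The second term is less than one if $m<g$, so assume $m\ge g$. Take a product of $g$ polygons with $\lfloor m/g\rfloor+2$ sides each, or a pyramid over this product if $d$ is odd. It has at most $m+d$ facets and at least $(2m/d)^g$ vertices. Every vertex must be one of the at most $d+1$ points spanning some member of the cover. ∎

*Remark 2.* For $m=O(d)$, Theorems 1 and 2 show that the optimal worst-case number of cones is $m^{d/2}$, up to a factor $2^{O(d)}$ in either direction. For fixed $d$ it is of order $m^{\lfloor d/2\rfloor}$. When $d$ and $m/d$ both grow, the two bounds can differ by a factor $2^{O(d)}d^{d/2}$, and we do not close this gap.

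## 6. APPLICATIONS

### I. TRIANGULATIONS OF THE CUBE

**THEOREM 3.** *The cube $[0,1]^d$ has a regular triangulation, using only its own vertices, with at most $\pi^d\sqrt{d!/(d+1)}$ simplices of dimension $d$.*

*Proof.* Give each vertex $b\in\{0,1\}^d$ a colour of its own and an independent Gumbel height. With probability one, the induced regular subdivision is a triangulation. Here $\varphi_b(\theta)=\theta\cdot b$ is linear. The derivation of (7) therefore applies with $l=d$, a single box $R^d$, and $w=p$.

Under $p$ the coordinates of $b$ are independent, with variances $a_i(1-a_i)$. Hence the mean of $\Delta^2$ is $(d+1)!\prod_ia_i(1-a_i)$. Since $da_i=a_i(1-a_i)\,d\theta_i$, the expected number of simplices is at most
$$\frac{\sqrt{(d+1)!}}{d+1}\Big(\int_0^1\frac{da}{\sqrt{a(1-a)}}\Big)^d=\pi^d\sqrt{\frac{d!}{d+1}}.\qquad∎$$

Glazyrin [9] proved that every triangulation of the cube using only its vertices has at least $(d+1)^{(d-1)/2}$ simplices. Theorem 3 is within a factor $\sqrt{d+1}\,(\pi/\sqrt e)^d$ of this bound.

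### II. PROBLEMS WITH BOX CONSTRAINTS

The cube also shows that the operations of [1] alone cannot attain the bound of Theorem 1. Let $D$ be the unit cube, let the first $m=d$ variables be the slacks of $u_j\le1$, and start from the orthant $u\ge0$.

Every column generated by those operations represents either a vertex of the cube or a unit direction $e_j$. Indeed, for such columns row $j$ has the entry $1$ at a vertex with $u_j=0$, the entry $-1$ at $e_j$, and zeros elsewhere. So (2) adds $e_j$ to a vertex with $u_j=0$, which gives another vertex.

This replacement preserves determinants. Each $d$-simplex obtained thus has volume $1/d!$. For the function used in Theorem 2, the algorithm of [1] consequently generates at least $d!$ cones, however the rows and columns are selected. The present Algorithm generates at most $2^{O(d)}\sqrt{d!}$.

### III. COVERS OF POLYTOPES

Write a $d$-polytope with at most $d+m$ facets, where $d\ge2$ and $m\ge1$, in the form (1). The generators $v_S$ lie on extreme rays of $K_m$. By the Corollary, the polytope is therefore a union of at most $C_0^d(m+1)^{\lfloor d/2\rfloor}$ simplices spanned by its own vertices. The hulls of lower dimension can be discarded, since the remaining ones form a closed set of full measure in the polytope. We do not know whether a triangulation of this size always exists.

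## 7. COMPUTATIONAL REMARKS

The Algorithm has not been tested numerically, and no attempt has been made to reduce the constant $C$. The covering operation is invoked only after many ordinary steps have failed to solve the problem, so it acts as a safeguard for the method of [1]. It does not involve $f$, and one cover serves all objective functions on the same feasible set.

## REFERENCES

1. V. T. Ban, *A finite algorithm for globally minimizing a concave function under linear constraints and its applications*, Acta Math. Vietnamica 11 (1986), No. 1.
2. A. Bliss and F. E. Su, *Lower bounds for simplicial covers and triangulations of cubes*, Discrete Comput. Geom. 33 (2005), 669–686.
3. V. M. Buchstaber and T. E. Panov, *Torus Actions and Their Applications in Topology and Combinatorics*, Amer. Math. Soc., 2002.
4. B. S. Clarke and A. R. Barron, *Jeffreys' prior is asymptotically least favorable under entropy risk*, J. Statist. Plann. Inference 41 (1994), 37–60.
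5. J. Cohen and T. Hickey, *Two algorithms for determining volumes of convex polyhedra*, J. ACM 26 (1979), 401–414.
6. J. A. De Loera, E. Peterson and F. E. Su, *A polytopal generalization of Sperner's lemma*, J. Combin. Theory Ser. A 100 (2002), 1–26.
7. J. A. De Loera, J. Rambau and F. Santos, *Triangulations*, Springer, 2010.
8. A. Edelman and E. Kostlan, *How many zeros of a random polynomial are real?*, Bull. Amer. Math. Soc. 32 (1995), 1–37.
9. A. Glazyrin, *Lower bounds for the simplexity of the n-cube*, Discrete Math. 312 (2012), 3656–3662.
10. M. Hamami and S. E. Jacobsen, *Exhaustive nondegenerate conical processes for concave minimization on convex polytopes*, Math. Oper. Res. 13 (1988), 479–487.
11. M. Locatelli, *Finiteness of conical algorithms with ω-subdivisions*, Math. Program. 85 (1999), 593–616.
12. J. Matoušek, M. Sharir and E. Welzl, *A subexponential bound for linear programming*, Algorithmica 16 (1996), 498–516.
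13. P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika 17 (1970), 179–184.
14. M. Nast, *Subdivision of simplices relative to a cutting plane and finite concave minimization*, J. Global Optim. 9 (1996), 65–93.
15. D. Orden and F. Santos, *Asymptotically efficient triangulations of the d-cube*, Discrete Comput. Geom. 30 (2003), 509–528.
16. Ng. V. Thoai and H. Tuy, *Convergent algorithms for minimizing a concave function*, Math. Oper. Res. 5 (1980), 556–566.
17. H. Tuy, *Concave programming under linear constraints*, Soviet Math. 5 (1964), 1437–1440.
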